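\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ptwo}{\mathcal P_2(\R^d)}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Ac}{\mathcal A}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\step}[1]{\xrightarrow{\,#1\,}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title[A short convergence proof for clipped barrier policy gradients]
{One Inequality for Steps and Flows:\\ A Short Convergence Proof\\ for Clipped Barrier Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

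\begin{document}
\begin{abstract}
We give a short, self-contained proof of the theorem of Malo, Viitasaari, Suominen, Vilkkumaa and Tahvonen on population policy gradients with a parameter regularizer that is convex along generalized geodesics. One scalar estimate for the density of a trajectory bounds the curvature deficit of the clipped value. It also covers the action relative entropy, which is a supremum of ordinary discounted costs. We then construct the gradient flow directly. With a suitable clock, a proximal step satisfies exactly the integrated inequality that characterizes the flow, and consecutive steps compose. A single comparison of two steps gives existence, uniqueness and contraction for either sign of the curvature, and the rate for the objective already holds at each step. The only result taken from optimal transport is that the Wasserstein space is a complete metric space. The argument removes one regularity assumption and lowers the sufficient regularization strength from order $(1-\beta)^{-3}$ to order $(1-\beta)^{-2}$, where $\beta$ is the discount factor.
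\end{abstract}
\maketitle

\section{Introduction}

A controller that draws on a finite resource can be trained with a reward that charges for exhausting it. Malo, Viitasaari, Suominen, Vilkkumaa and Tahvonen \cite{malo} study such a reward, the \emph{clipped barrier}, for softmax policies described by a probability law over the units of a network. Their main theorem \cite[Theorem~8]{malo} concerns the gradient flow of the regularized objective in this law. The flow exists and is unique at every regularization strength. Above an explicit threshold it approaches the minimizer exponentially fast.

Their proof has two parts \cite[Appendices~B.2 and~B.3]{malo}. The first bounds how far the value and the action relative entropy are from convexity. It takes two derivatives of the policy kernel in total variation, of the resolvent of the controlled chain and of the statewise relative entropy. The second part invokes the generation theorem of Ambrosio, Gigli and Savar\'e \cite[Theorems~4.0.4 and~11.2.1]{ags}, together with their energy identity and slope inequalities. We replace both parts by elementary arguments and give these in full.

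\subsection{The problem}

Let $\Ptwo$ be the set of probability laws on $\R^d$ with finite second moment, equipped with the Wasserstein distance $W_2$. Training minimizes
\begin{equation}\label{eq:objective}
 \Jc_m(\mu)=-V_m(\mu)+\eta\Ac(\mu)+\kappa\Hc(\mu),\qquad \mu\in\Ptwo,
\end{equation}
with $m,\kappa>0$ and $\eta\ge0$. The clipped value $V_m$, the action relative entropy $\Ac$ and the parameter regularizer $\Hc$ are defined in Sect.~\ref{sec:model}.

A \emph{gradient flow with modulus} $\lambda\in\R$ of a functional $\phi$ is a continuous curve $(\mu_\ell)_{\ell\ge0}$ in $\Ptwo$, locally absolutely continuous for $\ell>0$, that satisfies the evolution variational inequality
\begin{equation}\label{eq:evi}
 \frac12\frac{d}{d\ell}W_2^2(\mu_\ell,\nu)+\frac\lambda2W_2^2(\mu_\ell,\nu)\le\phi(\nu)-\phi(\mu_\ell)
\end{equation}
for each $\nu$ with $\phi(\nu)<\infty$ and almost every $\ell>0$. The problem is to construct this curve for $\phi=\Jc_m$ with an explicit modulus, and to obtain its rates of convergence when the modulus is positive.

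\subsection{Contributions}

Theorem~\ref{thm:flow} contains every conclusion of \cite[Theorem~8]{malo}. Its proof rests on the first two points below, and the third is a by-product.

(1)~We obtain both curvature bounds from the inequality $(e^G)''\ge e^GG''$, applied to the density of a finite trajectory (Proposition~\ref{prop:curvature}). We do not differentiate the action relative entropy. We write it as a supremum of discounted costs that do not depend on the policy, and semiconvexity passes to the supremum. No resolvent or Taylor remainder in an operator norm appears.

(2)~We describe the proximal scheme and the flow by the same relation between two laws, which we call a \emph{step} (Proposition~\ref{prop:steps}). A proximal minimization with parameter $(e^{\lambda h}-1)/\lambda$ is a step of length $h$, and lengths add when steps are composed. A fine scheme and an exact flow are therefore both chains of coarse steps, so we only need to compare two chains of equal mesh. This one comparison proves convergence of the scheme, uniqueness and contraction. We use no interpolation in time, Gronwall lemma, metric slope or energy identity, and the construction is the same for both signs of $\lambda$.

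(3)~The proof does not need the uniform continuity of the feature Hessian assumed in \cite{malo}, and it gives a smaller curvature deficit. Example~\ref{ex:order} shows that the order $(1-\beta)^{-2}$ of the new deficit cannot be lowered.

\subsection{Relation to existing work}

The model and the theorem are due to \cite{malo}. They extend the analysis of parameter relative entropy by Kerimkulov, Leahy, \v Si\v ska and Szpruch \cite[Theorem~2.12]{leahy}. Differentiating the resolvent gives constants of order $(1-\beta)^{-3}$ for tabular values \cite{agarwal} and for discounted entropy \cite[Lemma~14]{mei}. Differentiating the trajectory density is the likelihood-ratio method \cite{williams}, with which Yuan, Gower and Lazaric \cite{yuan} obtain smoothness of order $(1-\beta)^{-2}$ for finitely many parameters. Our estimate is a one-sided version of that calculation along transport interpolations. Freezing the logarithm in a relative entropy by Gibbs' inequality is also a classical device, familiar from the algorithm of Blahut \cite{blahut}.

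The existence of proximal minimizers and their variational inequality are from \cite[Theorem~4.1.2 and Lemma~9.2.7]{ags}, and we reproduce the short argument. The exponential integral form of Eq.~\eqref{eq:evi} is used by Daneri and Savar\'e \cite{daneri}; see also \cite[Theorem~3.3]{muratori} and \cite[Theorem~2.4]{aubin}. Approximate contraction inequalities for proximal maps appear in \cite[Lemma~4.2.4]{ags} and \cite{carlen}. The factor by which a proximal step reduces the objective gap is known as well; see \cite{chen} for the Euclidean case.

The closest constructions of the flow are the dyadic arguments of Ambrosio and Gigli \cite{guide} and, for general costs, of Aubin-Frankowski, Sodini and Stefanelli \cite[Theorem~3.7]{aubin}. We take the dyadic refinement from them. In those works, contraction and the further properties of the limit come from a separate theory in continuous time. Craig \cite{craig} gives a construction of Crandall--Liggett type, and recent generation theorems treat other geometries \cite{laschos} and dissipative evolutions \cite{conger}.

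For $\lambda\ne0$ it is customary to count the proximal parameter $\sigma$ as elapsed time and to replace $\lambda$ by the mesh-dependent rate $\sigma^{-1}\log(1+\lambda\sigma)$ \cite[Chapter~4]{ags}. Shimoyama \cite{shimoyama} derives a discrete exponential inequality with that rate for mirror flows. We keep $\lambda$ and change the clock, so that all meshes and the limit obey one relation. We have not seen the construction organized in this way elsewhere.

Section~\ref{sec:model} recalls the model, Sect.~\ref{sec:flow} states the results and Sect.~\ref{sec:scope} discusses their scope. Appendix~\ref{app:proofs} contains the complete proof.

\section{The model and the training objective}\label{sec:model}

We follow the definitions of \cite{malo} and point out the few properties that the proof uses.

\subsection{Budgets and the clipped reward}

Physical states $s_t$ and actions $a_t$ lie in Polish spaces. Each action produces a random next state and a random nonnegative consumption $c_{t,k}$ of each of finitely many resources. The reserves start at positive budgets and follow $z_{t+1,k}=(z_{t,k}-c_{t,k})/\gamma_k$, with $\gamma_k\in(0,1]$. The augmented state $y_t=(s_t,z_t)$ has a fixed initial law and a Borel transition kernel $\mathsf P(dy'\mid y,a)$. The failure time is $\tau=\inf\{t\ge0:\min_kz_{t+1,k}<0\}$.

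Let $u$ be a bounded Borel utility with upper bound $\bar u\ge0$. Let $B\ge0$ be a Borel barrier that is finite exactly on the open positive orthant, and let $\beta\in(0,1)$. The clipped reward and the clipped value of a policy $\pi$ are
\[
 r_t=\max\{-m,\,u(s_t,a_t)-B(z_{t+1})\},\qquad V_m(\pi)=\E_\pi\sum_{t\ge0}\beta^tr_t .
\]
We call $(y_0,a_0,\dots,a_{n-1},y_n)$ the \emph{history of length} $n$. We use only that $r_t\in[-m,\bar u]$ is a function of the history of length $t+1$, and that $I_t=\mathbf 1_{\{\tau\ge t\}}$ is a function of the history of length $t$.

\subsection{The represented class}

Fix a Borel reference kernel $\rho(da\mid y)$ on the admissible actions and a feature $\psi(y,a,x)$. A law $\mu\in\Ptwo$ defines a score, a log normalizer and a softmax policy by
\begin{gather*}
 f_\mu(y,a)=\int\psi(y,a,x)\,\mu(dx),\qquad
 N_\mu(y)=\log\int e^{f_\mu(y,a)}\rho(da\mid y),\\
 \pi_\mu(da\mid y)=e^{f_\mu(y,a)-N_\mu(y)}\rho(da\mid y).
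\end{gather*}
We write $\E_\mu$ and $V_m(\mu)$ for the expectation and the value under $\pi_\mu$. The action relative entropy is accumulated through the failing action,
\[
 \Ac(\mu)=\sum_{t\ge0}\beta^t\,\E_\mu\bigl[I_t\,\KL\bigl(\pi_\mu(\cdot\mid y_t)\,\|\,\rho(\cdot\mid y_t)\bigr)\bigr].
\]

\begin{assumption}[Features]\label{ass:features}
The feature is jointly measurable and of class $C^2$ in $x$. There are finite constants such that $|\psi|\le L_0$, $|\nabla_x\psi|\le L_1$ and $\|\nabla_x^2\psi\|_{\rm op}\le L_2$ everywhere.
\end{assumption}

This is Assumption~1(a) of \cite{malo} without uniform continuity of the Hessian.

\subsection{The parameter regularizer}

Suppose that $x_0$ and $x_1$ have laws $\nu_0,\nu_1\in\Ptwo$ under a joint law $\gamma$. Let $\nu_\vartheta$ be the law of $x_\vartheta=(1-\vartheta)x_0+\vartheta x_1$, and put $W_\gamma^2=\int|x_1-x_0|^2d\gamma\ge W_2^2(\nu_0,\nu_1)$. A functional $\phi$ is \emph{$\lambda$-convex along} $\gamma$ if
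\begin{equation}\label{eq:convex}
 \phi(\nu_\vartheta)\le(1-\vartheta)\phi(\nu_0)+\vartheta\phi(\nu_1)-\frac\lambda2\vartheta(1-\vartheta)W_\gamma^2,
 \qquad 0\le\vartheta\le1 .
\end{equation}
It has \emph{deficit at most} $C$ if it is $(-C)$-convex along every $\gamma$. It is \emph{$\lambda$-convex along generalized geodesics} if, whenever it is finite at a base $\mu$ and at $\nu_0,\nu_1$, Eq.~\eqref{eq:convex} holds for some law $\gamma$ of a triple $(x,x_0,x_1)$ in which $(x,x_i)$ is an optimal coupling of $\mu$ and $\nu_i$ for $i=0,1$.

A regularizer $\Hc:\Ptwo\to[0,\infty]$ is \emph{admissible with curvature} $\lambda_\Hc\in\R$ if its domain $\mathcal M=\{\Hc<\infty\}$ is nonempty, it is narrowly lower semicontinuous, and it is $\lambda_\Hc$-convex along generalized geodesics. It is then also lower semicontinuous in $W_2$. From now on, all topological statements refer to $W_2$.

\section{Convergence under convex regularization}\label{sec:flow}

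The modulus in \cite{malo} is $\Lambda_m=\kappa\lambda_\Hc-C_m-\eta C_\Ac$, where
\begin{align*}
 C_m&=(m+\bar u)\Bigl[\frac{L_2}{(1-\beta)^2}+\frac{L_1^2}{(1-\beta)^3}\Bigr],\\
 C_\Ac&=\frac{(1+3\beta)L_0L_2}{(1-\beta)^2}
 +\Bigl[\frac{1+2L_0}{1-\beta}+\frac{2\beta(3-\beta)L_0}{(1-\beta)^3}\Bigr]L_1^2 .
\end{align*}
Our proof gives
\begin{equation}\label{eq:constant}
 \Lambda^\sharp=\kappa\lambda_\Hc-C^\sharp,\qquad
 C^\sharp=\frac{L\,[\,m+\bar u+2\eta(1+\beta)L_0\,]}{(1-\beta)^2},\qquad L=L_1^2+\frac{L_2}2 .
\end{equation}
The bracket in $C_\Ac$ equals $(1-\beta)^{-1}+2(1+\beta)L_0(1-\beta)^{-3}$. Comparing the coefficients of $L_1^2$ and $L_2$, we find $C^\sharp\le C_m+\eta C_\Ac$, and hence $\Lambda_m\le\Lambda^\sharp$.

\begin{theorem}[Convergence of the population gradient flow]\label{thm:flow}
Let Assumption~\ref{ass:features} hold, let $\Hc$ be admissible with curvature $\lambda_\Hc$, and let $\lambda\le\Lambda^\sharp$ have either sign. From each $\mu_0\in\mathcal M$ there starts exactly one gradient flow $(\mu_\ell)_{\ell\ge0}$ of $\Jc_m$ with modulus $\lambda$. The map $\ell\mapsto\Jc_m(\mu_\ell)$ is nonincreasing, and the flows from $\mu_0,\mu_0'\in\mathcal M$ satisfy
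\begin{equation}\label{eq:contraction}
 W_2(\mu_\ell,\mu_\ell')\le e^{-\lambda\ell}W_2(\mu_0,\mu_0').
\end{equation}
If $\lambda>0$, then $\Jc_m$ has a unique minimizer $\mu_m^*$, and for all $\ell\ge0$,
\begin{align}
 W_2(\mu_\ell,\mu_m^*)&\le e^{-\lambda\ell}W_2(\mu_0,\mu_m^*),\label{eq:distance-rate}\\
 0\le\Jc_m(\mu_\ell)-\Jc_m(\mu_m^*)&\le e^{-2\lambda\ell}\bigl[\Jc_m(\mu_0)-\Jc_m(\mu_m^*)\bigr].\label{eq:objective-rate}
\end{align}
\end{theorem}

The choice $\lambda=\Lambda_m$ gives \cite[Theorem~8]{malo}. The curve does not depend on the choice, because Eq.~\eqref{eq:evi} for one modulus implies it for every smaller one. In Appendix~\ref{app:flow} we derive the theorem from the next two propositions.

\subsection{Curvature of the value and action terms}

The decision process enters the proof only through the following statement.

\begin{proposition}[Curvature deficit]\label{prop:curvature}
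Under Assumption~\ref{ass:features}, the functional $-V_m+\eta\Ac$ is bounded and lower semicontinuous on $\Ptwo$, and it has deficit at most $C^\sharp$.
\end{proposition}

The reason is that each action adds at most $L$ to the deficit of a later cost of unit range. The reward at time $t$ depends on $t+1$ actions, and $\sum_t\beta^t(t+1)=(1-\beta)^{-2}$. We give the proof in Appendix~\ref{app:curvature}. The following example is not needed for the theorem.

\begin{example}[The order of the deficit]\label{ex:order}
Take actions $\pm1$ with a uniform reference, $s_0=0$, $s_{t+1}=s_t+a_t$, no consumption and $B=0$ at positive reserves. Let $u(s,a)=-\cos(\omega s)$ with $\cos\omega=\beta$, and set $m=\bar u=1$ and $\eta=0$. The feature $\psi=a\sin x$ has $L_0=L_1=L_2=1$. Under the point mass $\delta_x$ the actions are independent with mean $p=\tanh(\sin x)$, so
\[
 -V_m(\delta_x)=\operatorname{Re}\sum_{t\ge0}\beta^t(\beta+ip\sin\omega)^t=\frac1{1-\beta^2+\beta^2p^2}.
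\]
The second derivative at $x=0$ is $-2\beta^2/(1-\beta^2)^2$, whereas $C^\sharp=3/(1-\beta)^2$. In this model $C^\sharp$ is thus within a factor $6+o(1)$ of the smallest valid deficit as $\beta\uparrow1$.
\end{example}

\subsection{Steps and flows}

In this subsection $\phi:\Ptwo\to[0,\infty]$ is any functional that is lower semicontinuous and $\lambda$-convex along generalized geodesics, with $\inf\phi=0$. Put $D=\{\phi<\infty\}$ and $\sigma(h)=\int_0^he^{\lambda r}dr$. Then
\begin{equation}\label{eq:clock}
 1+\lambda\sigma(h)=e^{\lambda h},\qquad \sigma(h+k)=\sigma(h)+e^{\lambda h}\sigma(k).
\end{equation}

\begin{definition}[Step]
For $\mu,\mu'\in D$ and $h>0$, we write $\mu\step h\mu'$ and speak of a \emph{step of length} $h$ if
\begin{equation}\label{eq:step}
 e^{\lambda h}W_2^2(\mu',\nu)-W_2^2(\mu,\nu)\le2\sigma(h)\,[\phi(\nu)-\phi(\mu')]
 \qquad\text{for all }\nu\in D .
\end{equation}
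A \emph{chain of mesh} $h$ is a sequence $\mu_0\step h\mu_h\step h\mu_{2h}\step h\cdots$.
\end{definition}

\begin{proposition}[Properties of steps]\label{prop:steps}
For every $\lambda\in\R$ and $h,k>0$, the following hold.
\begin{enumerate}
\item[(i)] \emph{Existence.} Every $\mu\in D$ admits a step $\mu\step h\mu'$. If $\lambda>0$, it can be chosen with $\phi(\mu')\le e^{-2\lambda h}\phi(\mu)$, and $\phi$ has a minimizer $\mu^*$ such that $\frac\lambda2W_2^2(\mu^*,\nu)\le\phi(\nu)$ for all $\nu$.
\item[(ii)] \emph{Descent and composition.} If $\mu\step h\mu'$, then $\phi(\mu')\le\phi(\mu)$ and
\begin{equation}\label{eq:descent}
 W_2^2(\mu,\mu')\le2he^{|\lambda|h}\,[\phi(\mu)-\phi(\mu')].
\end{equation}
If also $\mu'\step k\mu''$, then $\mu\step{h+k}\mu''$.
\item[(iii)] \emph{Comparison.} At each multiple $\ell$ of $h$, two chains of mesh $h$ satisfy
\begin{equation}\label{eq:comparison}
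 e^{2\lambda\ell}W_2^2(\mu_\ell,\nu_\ell)\le W_2^2(\mu_0,\nu_0)+\sigma(h)e^{2|\lambda|\ell}\,[\phi(\mu_0)+\phi(\nu_0)].
\end{equation}
\item[(iv)] \emph{Flows.} A curve with $\mu_0\in D$ is a gradient flow of $\phi$ with modulus $\lambda$ if and only if $\mu_s\step{\ell-s}\mu_\ell$ for all $0\le s<\ell$.
\end{enumerate}
\end{proposition}

We prove the proposition in Appendix~\ref{app:steps}. Convexity is used only in part~(i), where the first identity in Eq.~\eqref{eq:clock} turns a proximal minimization into a step. The second identity makes steps compose.

\section{Scope and conclusion}\label{sec:scope}

\subsection{Scope of the proof}

Beyond elementary analysis and probability, we use one fact: $(\Ptwo,W_2)$ is a complete metric space in which convergence implies narrow convergence \cite[Proposition~7.1.5]{ags}. No lemma of \cite{malo} and no theorem on gradient flows is assumed. As in \cite{malo}, admissibility of $\Hc$ is a hypothesis, and the result concerns the exact population flow of the regularized objective. The general theory in \cite{ags} also treats initial laws of infinite objective, functionals unbounded below and optimal discretization errors. These are not part of the theorem, and we do not recover them.

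\subsection{Conclusion}

The population convergence theorem follows from one second derivative of a trajectory density and from the step inequality~\eqref{eq:step}. The shorter argument also gives a better constant. For $L_1=L_2=1$, $\beta=0.95$ and $\eta=0$, the curvature that the regularizer must exceed falls from $8400(m+\bar u)$ to $600(m+\bar u)$.

\appendix
\numberwithin{equation}{section}
\section{Proofs of the convergence results}\label{app:proofs}

\subsection{The curvature deficit}\label{app:curvature}

\begin{proof}[Proof of Proposition~\ref{prop:curvature}]
We first prove the following claim. \emph{If $X$ is a measurable function of the history of length $n$ with values in an interval of length $R$, then $\mu\mapsto\E_\mu X$ is continuous and has deficit at most $nRL$.}

After adding a constant, we may assume $0\le X\le R$. Put $g_\mu=f_\mu-N_\mu$. The initial law and the transition kernel do not depend on the policy, so
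\[
 \E_\mu X=\E_\rho\bigl[Xe^{G_\mu}\bigr],\qquad G_\mu=\sum_{j<n}g_\mu(y_j,a_j),
\]
where $\E_\rho$ is the expectation with actions drawn from $\rho$. Since $|f_\mu-f_\nu|\le L_1W_2(\mu,\nu)$, we have $|G_\mu-G_\nu|\le2nL_1W_2(\mu,\nu)$, which gives continuity.

Now let $\mu=\nu_\vartheta$ move along a coupling $\gamma$, and let dots denote derivatives in $\vartheta$. The score $f=\int\psi(y,a,x_\vartheta)\,d\gamma$ is $C^2$ in $\vartheta$, with $|f|\le L_0$, $|\dot f|\le L_1W_\gamma$ and $|\ddot f|\le L_2W_\gamma^2$. These uniform bounds justify each differentiation under an integral below. At a fixed state, write $\pi[\,\cdot\,]$ for the mean under $\pi_{\nu_\vartheta}(\cdot\mid y)$. Differentiating the log normalizer twice gives
\[
 \ddot g=\bigl(\ddot f-\pi[\ddot f]\bigr)-\Var_\pi\dot f .
\]
For a centered variable $Z$, the negative part satisfies $\pi[Z^-]=\frac12\pi[|Z|]\le\frac12(\Var_\pi Z)^{1/2}$. Hence $\pi[(\ddot g)^-]\le\frac12L_2W_\gamma^2+L_1^2W_\gamma^2=LW_\gamma^2$ at every state. Dropping a nonnegative term, we obtain
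\[
 \frac{d^2}{d\vartheta^2}\E_{\nu_\vartheta}X
 =\E_{\nu_\vartheta}\bigl[X(\dot G^2+\ddot G)\bigr]
 \ge-R\sum_{j<n}\E_{\nu_\vartheta}\bigl[\ddot g(y_j,a_j)^-\bigr]\ge-nRL\,W_\gamma^2 .
\]
This implies Eq.~\eqref{eq:convex} with $\lambda=-nRL$ and proves the claim.

Continuity is preserved, and deficits add, in the uniformly convergent series that follow. The claim with $X=-r_t$ shows that $-V_m$ is continuous and has deficit at most
\[
 (m+\bar u)L\sum_{t\ge0}\beta^t(t+1)=\frac{(m+\bar u)L}{(1-\beta)^2}.
\]

For the action term, freeze the log density at a law $\xi\in\Ptwo$ and set
\[
 \Ac_\xi(\mu)=\sum_{t\ge0}\beta^t\Bigl(\E_\mu\bigl[I_tf_\xi(y_t,a_t)\bigr]+\E_\mu\bigl[-I_tN_\xi(y_t)\bigr]\Bigr).
\]
Both integrands lie in $[-L_0,L_0]$, and they are functions of the histories of lengths $t+1$ and $t$, respectively. By the claim, $\Ac_\xi$ is continuous and has deficit at most
\[
 2L_0L\sum_{t\ge0}\beta^t(2t+1)=\frac{2(1+\beta)L_0L}{(1-\beta)^2}.
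\]
Because $I_t$ is determined before $a_t$ is drawn,
\[
 \Ac(\mu)-\Ac_\xi(\mu)=\sum_{t\ge0}\beta^t\,\E_\mu\bigl[I_t\,\KL\bigl(\pi_\mu(\cdot\mid y_t)\,\|\,\pi_\xi(\cdot\mid y_t)\bigr)\bigr]\ge0,
\]
with equality at $\xi=\mu$. Thus $\Ac=\sup_\xi\Ac_\xi$. Lower semicontinuity and the common bound on the deficit pass to this supremum. Adding the value and action terms gives $C^\sharp$. Both terms are bounded, since $|r_t|\le m+\bar u$ and $|g_\mu|\le2L_0$.
\end{proof}

\subsection{Properties of steps}\label{app:steps}

\begin{proof}[Proof of Proposition~\ref{prop:steps}]
(i) Fix $\mu\in D$ and $q\ge0$ with $q+\lambda>0$, and put $\Phi=\phi+\frac q2W_2^2(\mu,\cdot)$. For $\nu_0,\nu_1\in D$, take a law $\gamma$ with base $\mu$ along which $\phi$ is $\lambda$-convex. Since both couplings $(x,x_i)$ are optimal,
\[
 W_2^2(\mu,\nu_\vartheta)\le\int|x-x_\vartheta|^2d\gamma
 =(1-\vartheta)W_2^2(\mu,\nu_0)+\vartheta W_2^2(\mu,\nu_1)-\vartheta(1-\vartheta)W_\gamma^2 .
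\]
Together with Eq.~\eqref{eq:convex} and $W_\gamma\ge W_2(\nu_0,\nu_1)$, this yields
\[
 \inf\Phi\le(1-\vartheta)\Phi(\nu_0)+\vartheta\Phi(\nu_1)-\frac{q+\lambda}2\vartheta(1-\vartheta)W_2^2(\nu_0,\nu_1).
\]
The case $\vartheta=1/2$ shows that a minimizing sequence is Cauchy. By completeness and lower semicontinuity it converges to a minimizer $\mu'\in D$. We take $\nu_0=\mu'$ and $\nu_1=\nu$, subtract $\Phi(\mu')$, divide by $\vartheta$ and let $\vartheta\downarrow0$, to obtain
\begin{equation}\label{eq:growth}
 \frac{q+\lambda}2W_2^2(\mu',\nu)\le\Phi(\nu)-\Phi(\mu'),\qquad\nu\in D .
\end{equation}
Choose $q=1/\sigma(h)$, for which $q+\lambda=e^{\lambda h}/\sigma(h)>0$. Then Eq.~\eqref{eq:growth} reads
\begin{equation}\label{eq:prox}
 e^{\lambda h}W_2^2(\mu',\nu)-W_2^2(\mu,\nu)+W_2^2(\mu,\mu')\le2\sigma(h)\,[\phi(\nu)-\phi(\mu')],
\end{equation}
so $\mu\step h\mu'$.

If $\lambda>0$, the choice $q=0$ is also allowed, and Eq.~\eqref{eq:growth} provides $\mu^*$ with the stated property. For the step just constructed, put $a=W_2(\mu,\mu')$, $b=W_2(\mu',\mu^*)$ and $c=e^{\lambda h}-1>0$. We test Eq.~\eqref{eq:prox} at $\nu=\mu^*$, using $\phi(\mu^*)=0$ and the triangle inequality, and then at $\nu=\mu$. This gives
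\begin{gather*}
 2\sigma(h)\phi(\mu')\le(a+b)^2-a^2-(1+c)b^2=2ab-cb^2\le a^2/c,\\
 (2+c)a^2\le2\sigma(h)\,[\phi(\mu)-\phi(\mu')].
\end{gather*}
Eliminating $a^2$, we find $\phi(\mu)\ge(1+c)^2\phi(\mu')=e^{2\lambda h}\phi(\mu')$.

\smallskip
(ii) Equation~\eqref{eq:step} at $\nu=\mu$ gives $\phi(\mu')\le\phi(\mu)$. It also gives Eq.~\eqref{eq:descent}, because $e^{-\lambda h}\sigma(h)\le he^{|\lambda|h}$. To compose two steps, add $e^{\lambda h}$ times the inequality of the second to that of the first. The terms in $W_2^2(\mu',\nu)$ cancel, leaving
\[
 e^{\lambda(h+k)}W_2^2(\mu'',\nu)-W_2^2(\mu,\nu)
 \le2\sigma(h)[\phi(\nu)-\phi(\mu')]+2e^{\lambda h}\sigma(k)[\phi(\nu)-\phi(\mu'')].
\]
By $\phi(\mu')\ge\phi(\mu'')$ and Eq.~\eqref{eq:clock}, the right side is at most $2\sigma(h+k)[\phi(\nu)-\phi(\mu'')]$.

\smallskip
(iii) Let $\mu\step h\mu'$ and $\nu\step h\nu'$. Test the first step at $\nu$, and add $e^{\lambda h}$ times the second step tested at $\mu'$. The result is
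\[
 e^{2\lambda h}W_2^2(\mu',\nu')-W_2^2(\mu,\nu)
 \le2\sigma(h)[\phi(\nu)-\phi(\mu')]+2\sigma(h)e^{\lambda h}[\phi(\mu')-\phi(\nu')].
\]
Exchanging the two steps preserves the left side and reverses the sign of the last term. The average of the two inequalities is therefore
\[
 e^{2\lambda h}W_2^2(\mu',\nu')-W_2^2(\mu,\nu)\le\sigma(h)\,[\phi(\mu)-\phi(\mu')+\phi(\nu)-\phi(\nu')].
\]
Apply this to the steps of the two chains that start at time $jh<\ell$, multiply by $e^{2\lambda jh}$ and sum over $j$. The left sides telescope. The brackets on the right are nonnegative by~(ii), their sum is at most $\phi(\mu_0)+\phi(\nu_0)$, and $e^{2\lambda jh}\le e^{2|\lambda|\ell}$. This proves Eq.~\eqref{eq:comparison}.

\smallskip
(iv) Suppose that $\mu_s\step{\ell-s}\mu_\ell$ for all $s<\ell$. By (ii), $\phi(\mu_\ell)$ is nonincreasing. For disjoint intervals $(s_i,\ell_i)\subset[0,T]$, Eq.~\eqref{eq:descent} and the Cauchy--Schwarz inequality give
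\[
 \Bigl(\sum_iW_2(\mu_{s_i},\mu_{\ell_i})\Bigr)^2\le2e^{|\lambda|T}\phi(\mu_0)\sum_i(\ell_i-s_i).
\]
The curve is thus absolutely continuous on $[0,T]$, and so is $\ell\mapsto W_2^2(\mu_\ell,\nu)$. At a point where this function is differentiable, divide the inequality of $\mu_{\ell-h}\step h\mu_\ell$ by $2h$ and let $h\downarrow0$. The limit is Eq.~\eqref{eq:evi}.

Conversely, let $(\mu_\ell)$ be a gradient flow. The function $r\mapsto\phi(\mu_r)$ is nonnegative and lower semicontinuous. Integrating Eq.~\eqref{eq:evi} with the weight $2e^{\lambda(r-s)}$ gives, for $\nu\in D$,
\begin{equation}\label{eq:integrated}
 e^{\lambda(\ell-s)}W_2^2(\mu_\ell,\nu)-W_2^2(\mu_s,\nu)\le2\int_s^\ell e^{\lambda(r-s)}[\phi(\nu)-\phi(\mu_r)]\,dr .
\end{equation}
This holds for $0<s<\ell$, and for $s=0$ by continuity and monotone convergence. Suppose that $\phi(\mu_\ell)>\phi(\mu_{s_0})$ for some $s_0<\ell$. By lower semicontinuity there is a last $s\in[s_0,\ell]$ with $\phi(\mu_s)\le\phi(\mu_{s_0})$. Then $s<\ell$, $\mu_s\in D$ and $\phi(\mu_r)>\phi(\mu_s)$ on $(s,\ell]$. At $\nu=\mu_s$ the left side of Eq.~\eqref{eq:integrated} is nonnegative and the right side is negative, a contradiction. Hence $\phi(\mu_r)$ is nonincreasing, and in particular finite. We may therefore replace $\phi(\mu_r)$ by $\phi(\mu_\ell)$ in Eq.~\eqref{eq:integrated}, which gives $\mu_s\step{\ell-s}\mu_\ell$.
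\end{proof}

\subsection{Convergence of the gradient flow}\label{app:flow}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
By Proposition~\ref{prop:curvature} and admissibility, $\Jc_m$ has domain $\mathcal M$, is bounded below and is lower semicontinuous. It is $\lambda$-convex along every $\gamma$ along which $\Hc$ is $\lambda_\Hc$-convex. Proposition~\ref{prop:steps} therefore applies to $\phi=\Jc_m-\inf\Jc_m$, and (i)--(iv) below refer to its parts.

\emph{Existence.} For each integer $k\ge0$, iterate (i) from $\mu_0$ to obtain a chain $(\mu^k_\ell)$ of mesh $2^{-k}$. Put $\lambda^+=\max\{\lambda,0\}$. By (i) and (ii), at all times $s<\ell$ of its grid,
\begin{equation}\label{eq:discrete}
 \mu^k_s\step{\ell-s}\mu^k_\ell,\qquad \phi(\mu^k_\ell)\le e^{-2\lambda^+\ell}\phi(\mu_0).
\end{equation}
In particular, for $j\ge k$ the chain $\mu^j$, read at the multiples of $2^{-k}$, is itself a chain of mesh $2^{-k}$. At these times (iii) gives
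\[
 W_2^2(\mu^k_\ell,\mu^j_\ell)\le2\sigma(2^{-k})\,e^{4|\lambda|\ell}\phi(\mu_0).
\]
Thus $\mu^k_\ell$ converges to a law $\mu_\ell$ at every dyadic time $\ell$. By Eqs.~\eqref{eq:descent} and~\eqref{eq:discrete}, these limits satisfy $W_2^2(\mu_s,\mu_\ell)\le2e^{|\lambda|}\phi(\mu_0)(\ell-s)$ for $0<\ell-s\le1$. They therefore extend to a continuous curve on $[0,\infty)$. The step inequality and the second statement in Eq.~\eqref{eq:discrete} both bound $\phi$ at the later law from above by a continuous function of the laws and times. By lower semicontinuity, both pass to the limit $k\to\infty$, and then from dyadic times to all $s<\ell$. By (iv) the curve is a gradient flow, and by (ii) its objective is nonincreasing.

\emph{Contraction and uniqueness.} By (iv), any two gradient flows starting in $\mathcal M$ are chains of mesh $\ell/n$ when read at the multiples of $\ell/n$. Letting $n\to\infty$ in Eq.~\eqref{eq:comparison} proves Eq.~\eqref{eq:contraction}. Equal initial laws give uniqueness.

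\emph{Rates.} Let $\lambda>0$ and take $\mu_m^*=\mu^*$ from (i). The inequality $\frac\lambda2W_2^2(\mu^*,\nu)\le\phi(\nu)$ shows that this minimizer is unique. It also says that the constant curve at $\mu^*$ satisfies Eq.~\eqref{eq:evi}, so Eq.~\eqref{eq:distance-rate} is a case of Eq.~\eqref{eq:contraction}. Finally, Eq.~\eqref{eq:objective-rate} is the bound $\phi(\mu_\ell)\le e^{-2\lambda\ell}\phi(\mu_0)$ that the flow inherited from Eq.~\eqref{eq:discrete}.
\end{proof}

\end{document}
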